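# Optimal Sequential Commitment to Pure Actions and Payments Is AEXP(poly)-Complete for Arbitrarily Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld [17] study normal-form games in which the players take turns committing to a pure action and to outcome-conditional payments to later players. They solve the three-player case in polynomial time and leave larger numbers of players open. We determine the complexity when the number of players is part of the input. Deciding whether the leader can reach a given utility is complete for AEXP(poly), alternating exponential time with polynomially many alternations. In particular, it unconditionally requires time $2^{s^{\Omega(1)}}$ on inputs of size $s$. The lower bound holds for explicit payoff tables, with entries in binary, in which the second-to-last player has two actions and all earlier players have one. In such games, the leader's optimal payment can need exponentially many bits, and approximating her utility is PSPACE-complete. Our main tool is an exact description of these games as a sequence of second-price auctions between two teams.

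## 1 Introduction

Sequential commitment to pure actions is among the easiest problems in computational game theory. If the players fix their actions one after another, backward induction finds the leader's best commitment in linear time, for any number of players [3].

Agents who can commit to actions can often promise money too. A ministry offers a grant to a region, which offers a subsidy to a firm, which offers a bonus to a worker. Sauerberg and Oesterheld [17] model such chains by letting each player, on their turn, also promise later players nonnegative payments that depend on the final outcome. They give polynomial-time algorithms for two and three players and ask what happens beyond that.

| | Left | Right |
|---|---|---|
| $X$ | $3,\ 0,\ 0$ | $3,\ 0,\ 0$ |
| $Y$ | $0,\ 4,\ 0$ | $0,\ 1,\ -1$ |

*Table 1: Player 1 only makes promises, Player 2 picks the row, and Player 3 picks the column.*

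For example, in Table 1 the leader wants row $X$, but Player 2 expects $4$ from row $Y$. Compensating him directly costs more than $X$ is worth to her. Instead, she can promise Player 3 a payment of $4$ at $(Y,\text{Right})$. In row $Y$, Player 2 must now accept Right or spend $3$ to obtain Left, and he nets $1$ either way. A payment of $1$ therefore buys row $X$, and the larger promise is never paid.

This suggests that the general problem could be simple. Promises off the equilibrium path are free and unbounded, so the leader might just hold each follower to a punishment level. But the followers have the same power. Each can override earlier promises or turn them to his own use, and must anticipate that his successors will do likewise.

In this paper, we show that these promises and counter-promises can evaluate arbitrary first-order statements about addition of real numbers. Allowing payments thus turns a linear-time problem into a provably intractable one. This needs no randomization, private information, or succinct encoding of payoffs.

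### 1.1 Contributions

Throughout, commitments are to pure actions, the payoff table is listed in full with entries in binary, and the number of players $n$ is part of the input. In a *two-row game*, Player $n-1$ chooses one of two rows, Player $n$ chooses a column, and each earlier player has a single action.

In Section 3, we consider arbitrary games.

- The leader's utility is the same in all pure subgame perfect equilibria (Lemma 3.1). Comparing it with a threshold is in AEXP(poly) (Theorem 3.2).

In Section 4, we analyze two-row games.

- Although there are $n$ self-interested players, play is governed by a win-or-lose auction game between the two rows (Theorem 4.2).

In Section 5, we show that this auction game simulates quantified circuits over the reals (Theorem 5.2). There are three consequences for two-row games. (See Table 2.)

- Deciding whether the leader can reach a given utility is AEXP(poly)-complete. Deciding which row is played is AEXP(poly)-hard, even when all equilibria agree on it (Theorem 5.3).
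- The leader's equilibrium payment can be positive but doubly exponentially small (Theorem 5.4).
- Approximating the leader's utility is PSPACE-complete. It is hard even to distinguish utility $1$ from utility $0$ when all her payoffs lie in $\{0,1\}$ (Theorem 5.5).

Our lower bounds use many players who act only through payments. We prove no lower bound for a fixed number of players.

### 1.2 Related Work

The closest work is that of Sauerberg and Oesterheld [17], whose sequential pure commitment model we use unchanged. Their three-player algorithm (their Theorem 3.4) uses large off-path payments as threats, and Theorem 4.2 builds on that idea. They also prove NP-hardness for three players with mixed commitments. Conitzer and Sandholm [3] treat sequential commitment without payments. The use of promises that are never paid is central to $k$-implementation [15].

Jackson and Wilkie [10] study simultaneous offers of side payments, and Geffner, Oesterheld and Conitzer [7] study offers made in stages. Prat and Rustichini [16] show that the outcome is efficient when principals make offers in sequence to a single agent. Lemma 4.1 applies this efficiency principle within each row. Echenique and Núñez [4] obtain efficiency from a chain of price offers. Our results show how much changes once a second player has a binary choice.

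Our problem is a form of multilevel optimization. For fixed $k$, $k$-level linear programming is $\Sigma^p_{k-1}$-complete, by Jeroslow [11] and Sugishita and Carvalho [19]. Hall-Andersen and Schwartzbach [8] prove PSPACE-hardness for games with unboundedly many smart contracts. Meijer et al. [14] give continuous games that are complete for the first-order theory of the reals. Reductions to multilevel programs can assign each level its own variables and constraints. Our difficulty is that we cannot: every player may raise any payoff of any later player by any amount.

Our auction game resembles bidding games [12], in which players bid for the right to move, but each of our teams has a vector of budgets. The complexity of real addition is due to Fischer and Rabin [6], Ferrante and Rackoff [5], and Berman [1]. Lemma 5.1 is a bounded variant of the known lower bounds. Both it and Theorem 3.2 use the classical device of merging several occurrences of a subformula under one universal quantifier.

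## 2 Preliminaries

### 2.1 Commitment Games with Payments

A game $\Gamma$ consists of a finite set of outcomes $A=A_1\times\dots\times A_n$ and utilities $u_i:A\to\mathbb R$. Inputs have rational utilities. Let $\mathcal P_k$ be the set of nonnegative payment functions $P=(P_i(a))_{i\ge k,\,a\in A}$, and write $|P(a)|=\sum_i P_i(a)$. The table $u+P$ adds the payments to the recipients' utilities.

The players move in the order $1,\dots,n$, and Player 1 is the *leader*. Player $k$ observes all earlier commitments and commits to some $a_k\in A_k$ and $P\in\mathcal P_{k+1}$. If $u$ includes all earlier promises, he receives $u_k(a)-|P(a)|$ at the final outcome $a$, and the later players continue with $u+P$.

An *equilibrium* is a pure subgame perfect equilibrium. In [17], Player $k$ breaks ties in favor of Player $k-1$, then Player $k-2$, and so on. Our results hold under this rule and in every other equilibrium.

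### 2.2 Complexity Classes

AEXP(poly) is the class of problems decided by alternating Turing machines in exponential time with polynomially many alternations. It contains NEXP and coNEXP. Reductions are polynomial-time many-one reductions. We use three known results.

- **(F1)** Truth of first-order sentences over $(\mathbb R,+,<,0,1)$ is decidable in AEXP(poly) [1, 5]. With a fixed number of quantifier alternations, it is in the polynomial hierarchy [18].
- **(F2)** Truth of second-order quantified Boolean formulas is AEXP(poly)-hard [13, Theorem 18]; see also [9]. These are prenex sentences that quantify over Boolean variables and Boolean functions. Their atoms are variables and expressions $f(b_1,\dots,b_q)$ with variables as arguments.
- **(F3)** Alternating polynomial time equals PSPACE, and truth of ordinary quantified Boolean formulas is PSPACE-complete (see [2]).

## 3 Arbitrary Games

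We first define the *cost* $\kappa_k(u,a)$ of getting Players $k,\dots,n$ to complete the outcome $a$. Set $\kappa_{n+1}=0$. For $k=n,\dots,1$, let

$$g_k(u,a)=u_k(a)-\kappa_{k+1}(u,a),\qquad V_k(u,a)=\max\{g_k(u,a') : a'_i=a_i\text{ for all } i<k\}.$$

Call $a$ *$k$-optimal at $u$* if $g_k(u,a)=V_k(u,a)$, and let

$$\kappa_k(u,a)=\inf\{|P(a)| : P\in\mathcal P_k,\ a\text{ is $k$-optimal at }u+P\}.$$

These notions depend only on the utilities of Players $k,\dots,n$. Scaling those utilities by a positive number scales $\kappa_k$ by the same number. The *leader's value* is $V(\Gamma)=\max_a g_1(u,a)$.

**Lemma 3.1.** *Each $\kappa_k$ is continuous and piecewise linear in $u$, with finitely many rational pieces. The infimum defining it is attained, and*

$$\kappa_k(u,a)=\min_{P\in\mathcal P_{k+1}}\big[\,|P(a)|+V_k(u+P,a)-g_k(u+P,a)\,\big].\tag{1}$$

*In every equilibrium, the outcome is $1$-optimal and the leader receives $V(\Gamma)$. Every $1$-optimal outcome occurs in an equilibrium that follows the tiebreaking rule of [17].*

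**Theorem 3.2.** *Deciding whether $V(\Gamma)$ is at least a given rational is in AEXP(poly), and so is deciding whether a given outcome occurs in equilibrium. For fixed $n$, both problems are in the polynomial hierarchy.*

*Proof Sketch.* Recursion (1) can be written as a formula of real addition that mentions the next level only once. This yields a sentence of polynomial size, to which (F1) applies. Appendix A proves both results in full. ∎

## 4 Two-Row Games

Consider a two-row game with $n\ge3$, and let $N=n-1$ be the row player. The rows are $X$ and $Y$, and $\bar r$ denotes the row other than $r$. We call outcomes *cells* and identify a row with its set of cells.

### 4.1 Rents

Define the welfare of the remaining players by

$$w_k(u,c)=\sum_{i\ge k}u_i(c),\qquad W_k(u,r)=\max_{c\in r}w_k(u,c).$$

Whoever implements the cell $c$ must leave those players a total of $w_k(u,c)+\kappa_k(u,c)$. This total turns out to depend only on the row.

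**Lemma 4.1.** *The rent $R_k(u,r):=w_k(u,c)+\kappa_k(u,c)$ is the same for all $c\in r$.*

It follows that for $k\le N$, the best net utility Player $k$ can obtain in row $r$ is

$$G_k(u,r):=\max_{c\in r}g_k(u,c)=W_k(u,r)-R_{k+1}(u,r).$$

Call row $r$ *$k$-optimal* if $G_k(u,r)\ge G_k(u,\bar r)$. A cell is $k$-optimal exactly when its row is $k$-optimal and it maximizes $w_k$ in that row. So all the difficulty lies in the choice between the rows.

### 4.2 The Deposit Auction

The *deposit auction* is played by two teams, $X$ and $Y$, in rounds that end with round $N$. Each team has a set of *accounts*. A *position* in round $k$ gives each account $c$ a real *balance* $b_j(c)$ for each round $j=k,\dots,N$. The *bid* of team $r$ is its smallest current balance,

$$\beta(r)=\min_{c\in r}b_k(c).$$

A *deposit* by team $r$ consists of amounts $\delta_j(c)\ge0$ for $c\in r$ and $j>k$. It leads to the position in round $k+1$ obtained by adding these amounts to the future balances. The deposit is *$y$-affordable* if

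$$\sum_{j>k}\delta_j(c)\le b_k(c)-y\quad\text{for every }c\in r.$$

The higher bidder wins the round, the lower bid is the *price* $y$, and the winner makes a $y$-affordable deposit. In words, each account of the winner pays the price and may spread what is left over its own future rounds. The loser's current balances disappear. Each team aims to win round $N$.

We say that $r$ *prevails* at a position if it can force a win in round $N$ when all ties go to $r$. In round $N$, this means $\beta(r)\ge\beta(\bar r)$. In an earlier round, it means one of the following:

- $\beta(r)\ge\beta(\bar r)$, and $r$ prevails after some $\beta(\bar r)$-affordable deposit by $r$;
- $\beta(r)<\beta(\bar r)$, and $r$ prevails after every $\beta(r)$-affordable deposit by $\bar r$.

To connect the two games, let rows be teams, cells be accounts, and players be rounds. The table $u$ defines a position $\pi_k(u)$ in round $k$ by

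$$b_k(c)=W_k(u,r)-w_{k+1}(u,c)\quad(c\in r),\qquad b_j(c)=u_j(c)\quad(k<j\le N).$$

**Theorem 4.2.** *Let $u$ be the table of a two-row game, $r$ a row, and $y$ a real number. At the position $\pi_k(u)$, the following hold.*

*(a) If $k\le N$ and $r$ prevails, then row $r$ is $k$-optimal.*

*(b) If $k<N$ and $r$ prevails after some $y$-affordable deposit by $r$, then $G_k(u,r)\ge y$.*

*(c) If $k<N$ and $\bar r$ prevails after every $y$-affordable deposit by $r$, then $G_k(u,r)\le y$.*

*Proof Sketch.* A player who aims for row $r$ makes two kinds of promises. In row $\bar r$, he pays the column player so that all cells have equal welfare, as in Table 1. This erases that team's unspent money. In row $r$, he can make promises at each cell until its welfare would overtake that of his target cell. These promises are the deposits. Any other payment function is dominated by one of this form. See Appendix B. ∎

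## 5 The Complexity of Two-Row Games

### 5.1 Simulating Quantified Circuits

A *quantified circuit* is an expression $Q_1x_1\cdots Q_mx_m\,F(x)$. Each $Q_i$ is a maximum or a minimum over $x_i\in[-1,1]$. The circuit $F$ has inputs $x_i$, $-x_i$ and integer constants, and binary gates $+$, $\min$ and $\max$. The *value* is the number that the expression denotes.

**Lemma 5.1.** *(a) From a second-order quantified Boolean formula, one can compute in polynomial time a quantified circuit whose value is positive if the formula is true and negative if it is false.*

*(b) For every $m\ge1$, there is a quantified circuit of size polynomial in $m$ whose value lies in $[-2^{-2^m},0)$.*

The proof is in Appendix C.1. Our main construction turns the value of a circuit into the cost of a row.

**Theorem 5.2.** *Given a quantified circuit of value $v$, put $v_X=v$ and $v_Y=-v$. One can compute in polynomial time integer utilities for Players $2,\dots,n$ of a two-row game with the following properties. All cells of row $r$ have the same cost $K_r=\kappa_2(u,c)$. If $v_r\ge0$, then $K_r=0$. If $v_r<0$, then*

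$$5^{-N}\min(1,|v|)\le K_r\le|v|.$$

*Proof Sketch.* We choose balances so that the winner of each round before the last is fixed in advance. The loser still sets the price through its earlier deposits. Each account then enforces one constraint on its team: the sum of all prices so far is at most a constant plus certain prices that the team set earlier.

Under such constraints, a team can set its price to a sum or a minimum of its earlier prices. Its opponent then brings the running sum back to zero, which records the negative of that number. Two consecutive prices set by one team, with a shared bound, encode a choice of $(x,-x)$. The teams thereby choose the variables and evaluate the circuit, and their final bids differ by its output. Appendix C.2 shows that neither team gains by departing from this pattern. ∎

### 5.2 Exact Solutions

Give the leader utility $1$ in row $X$ and $0$ in row $Y$ of the game from Theorem 5.2. Since $V(\Gamma)=\max(1-K_X,-K_Y)$, we have

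$$V(\Gamma)=1\ \text{ if }v\ge0,\qquad V(\Gamma)=\max(1-K_X,0)<1\ \text{ if }v<0.\tag{2}$$

**Theorem 5.3.** *With the number of players part of the input, deciding whether $V(\Gamma)\ge1$ is AEXP(poly)-complete, even for two-row games with leader payoffs in $\{0,1\}$. Deciding which row of a two-row game is played is AEXP(poly)-hard, even if all equilibria play the same row.*

*Proof.* Membership is Theorem 3.2. Hardness of the first problem follows from (F2), Lemma 5.1(a) and (2). For the second, give the leader utility $0$ everywhere. Since $v\ne0$, one row has cost zero and the other has positive cost. By Lemma 3.1, every equilibrium plays $X$ if $v>0$ and $Y$ if $v<0$. ∎

By the time hierarchy theorems, there is an $\alpha>0$ such that no algorithm solves the first problem in time $O(2^{s^\alpha})$ on inputs of size $s$. The problem is also outside NP and coNP. Moreover, an optimal commitment can be too long to write down in polynomial space.

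**Theorem 5.4.** *For every $m\ge1$, there is a two-row game of size polynomial in $m$, with integer payoffs, in which the leader's total payment in every equilibrium is a rational number in $(0,2^{-2^m}]$. Its denominator therefore has more than $2^m$ bits.*

*Proof.* Apply (2) to the circuit of Lemma 5.1(b). Then $0<K_X\le2^{-2^m}$ and $V(\Gamma)=1-K_X>0$. So row $X$ is played and the leader pays exactly $K_X$, which is rational by Lemma 3.1. ∎

### 5.3 Approximate Solutions

Allowing an error lowers the complexity of two-row games exactly to PSPACE.

**Theorem 5.5.** *Given a two-row game and a rational $\varepsilon>0$ in binary, $V(\Gamma)$ can be computed to within $\varepsilon$ in polynomial space. It is PSPACE-hard to distinguish $V(\Gamma)=1$ from $V(\Gamma)=0$ in two-row games with leader payoffs in $\{0,1\}$.*

*Proof Sketch.* For the upper bound, we restrict deposits to a fine grid and solve the auction in alternating polynomial time. For the lower bound, an ordinary quantified Boolean formula gives a circuit with $|v|\ge1$, and we scale up the followers' utilities. See Appendix C.3. ∎

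| Question about two-row games | Answer |
|---|---|
| Can the leader reach a given utility? | AEXP(poly)-complete (Theorem 5.3) |
| How long is her optimal payment? | Can be exponentially many bits (Theorem 5.4) |
| What is her utility, approximately? | PSPACE-complete (Theorem 5.5) |

*Table 2: Results of Section 5. The number of players is part of the input.*

## 6 Conclusion

We have shown that sequential commitment to pure actions and payments, with arbitrarily many players, is as hard as the first-order theory of real addition. One binary decision followed by one further decision suffices, provided enough parties can make promises beforehand.

Several questions remain. We have not determined the complexity for a fixed $n>3$, or for games in which every player has at least two actions. Our reduction uses exponentially large follower payoffs, so it does not cover payoffs written in unary. Finally, the PSPACE upper bound relies on the auction description. It would be interesting to find such a description for more rows or for mixed commitments.

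## A Deferred Proofs from Section 3

**Proof of Lemma 3.1.** Fix payments $P\in\mathcal P_{k+1}$ to the players after $k$. Payments to Player $k$ do not affect $\kappa_{k+1}$. So the least payment to him that makes $a$ $k$-optimal is $V_k(u+P,a)-g_k(u+P,a)$, offered at $a$ alone. This proves (1) with an infimum.

Suppose inductively that $\kappa_{k+1}$ is Lipschitz and piecewise linear, with finitely many rational pieces. Then the bracket in (1) has the same properties as a function of $(u,P)$, and it is nonnegative. Minimizing it over $P$ amounts to finitely many linear programs that are bounded below, so the minimum is attained. The minimum is Lipschitz in $u$. It is piecewise linear with rational pieces by Fourier–Motzkin elimination.

Next, fix an equilibrium and a subgame in which Player $k$ moves with table $u$. We claim that its outcome $a$ is $k$-optimal and that he receives $V_k(u,a)$. We use backward induction, regarding every outcome as $(n+1)$-optimal.

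If he promises $P$, the resulting outcome $a$ is $(k+1)$-optimal at $u+P$. Hence $|P(a)|\ge\kappa_{k+1}(u,a)$, and he receives at most $g_k(u,a)$. Conversely, let $a'$ be a $k$-optimal outcome of the subgame. For $k=n$, he can simply choose it. For $k<n$, he can play $a'_k$, promise payments attaining $\kappa_{k+1}(u,a')$, and add $\varepsilon$ for Player $k+1$ at $a'$. Then $a'$ is the only $(k+1)$-optimal continuation, so he receives $g_k(u,a')-\varepsilon$. Since $\varepsilon>0$ is arbitrary, the claim follows.

For existence, fix any linear order on $A$ as a last tiebreaker. In a subgame starting with Player $k$, rank outcomes lexicographically by the net utilities of Players $k-1,\dots,1$ and then by this order. We claim that optimal play exists and yields the top-ranked $k$-optimal outcome $a$.

Let Player $k$ play $a_k$ and promise payments attaining $\kappa_{k+1}(u,a)$. By induction, the result is the $(k+1)$-optimal outcome that is best for him, with ties broken by the ranking. The outcome $a$ is a candidate and gives him $V_k(u,a)$. By the upper bound above, no commitment gives him more, and every outcome giving him that much is $k$-optimal. So the result is $a$, and his commitment is lexicographically optimal. For $k=1$, we can place any $1$-optimal outcome first in the order. ∎

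**Proof of Theorem 3.2.** We build formulas $\Phi_k(u,z)$ stating that $z\in\mathbb R^A$ is the vector $\kappa_k(u,\cdot)$. Let $\Phi_{n+1}$ be $z=0$. Put

$$B_a(u,P,z)=|P(a)|+\max_{a'}\big(u_k(a')-z_{a'}\big)-u_k(a)+z_a,$$

where $a'$ agrees with $a$ before coordinate $k$. When $z=\kappa_{k+1}(u+P,\cdot)$, this is the bracket in (1).

Define $\Phi_k(u,z)$ by the prefix $\exists(P^a)_{a\in A}\ \forall P\ \exists(z^a)_{a\in A}\ \exists z'$, with payments ranging over $\mathcal P_{k+1}$, followed by the conjunction of two conditions:

1. For all $a\in A$, we have $z_a=B_a(u,P^a,z^a)\le B_a(u,P,z')$.
2. For all $(\tilde u,\tilde z)$, if $(\tilde u,\tilde z)$ equals $(u+P,z')$ or one of the pairs $(u+P^a,z^a)$, then $\Phi_{k+1}(\tilde u,\tilde z)$.

This is correct by (1). It contains $\Phi_{k+1}$ once, so $\Phi_2$ has polynomial size and $O(n)$ alternations. Binary rational constants have short existential definitions by repeated doubling. By Lemma 3.1, both problems are Boolean combinations of linear inequalities in $u_1$ and $\kappa_2(u,\cdot)$. Now apply (F1). ∎

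## B Deferred Proofs from Section 4

**Proof of Lemma 4.1.** For $k=n$, the sum equals $\max_{c'\in r}u_n(c')$. For $k\le N$, the value $V_k(u,c)$ is a maximum over all cells, so we may write it as $V_k(u)$. By (1),

$$w_k(u,c)+\kappa_k(u,c)=\min_{P\in\mathcal P_{k+1}}\big[V_k(u+P)+w_{k+1}(u+P,c)+\kappa_{k+1}(u+P,c)\big].$$

By induction, the bracket equals $V_k(u+P)+R_{k+1}(u+P,r)$, which depends on $c$ only through $r$. ∎

We record two consequences. Costs are nonnegative, so $R_k\ge W_k$. Also, for $k\le N$,

$$R_k(u,r)=\min\{W_k(u+P,r) : P\in\mathcal P_k,\ r\text{ is $k$-optimal at }u+P\}.\tag{3}$$

Indeed, if $r$ is $k$-optimal at $u+P$, then so is a cell $c\in r$ maximizing $w_k(u+P,\cdot)$. Hence $R_k(u,r)\le w_k(u,c)+|P(c)|=W_k(u+P,r)$. Conversely, if $P$ attains $\kappa_k(u,c)$ for some $c\in r$, then $c$ is such a maximizer and equality holds.

**Lemma B.1.** *If $r$ prevails at a position, it still prevails after its balances are raised and those of $\bar r$ are lowered.*

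*Proof.* We use backward induction, and round $N$ is clear. If $r$ wins the current round in the old position, it also wins in the new one and can afford the same deposit. If $\bar r$ wins in both, each deposit it can afford in the new position is affordable in the old one. If $\bar r$ wins only in the old position, then $r$ prevails there after the zero deposit, and $r$ can make the zero deposit in the new position. In each case, the induction hypothesis applies. ∎

**Proof of Theorem 4.2.** In $\pi_k(u)$, we have $b_k(c)\ge u_k(c)$, with equality throughout any row on which $w_k$ is constant. The bids are $\beta(r)=W_k(u,r)-W_{k+1}(u,r)$. Since $R_{k+1}\ge W_{k+1}$,

$$G_k(u,r)\le\beta(r).\tag{4}$$

For $k=N$, this is an equality, which proves (a) in that case. Now let $k<N$ and assume (a) for $k+1$ and all tables. We prove (b), (c) and (a) for $k$.

*(b)* Let $\delta$ be the given deposit, and define $P\in\mathcal P_{k+1}$ as follows. At $c\in r$, pay $\delta_j(c)$ to each Player $j$ with $k<j\le N$. At $c\in\bar r$, pay $W_{k+1}(u,\bar r)-w_{k+1}(u,c)$ to Player $n$, so that $w_{k+1}$ becomes constant on $\bar r$.

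Compare $\pi_{k+1}(u+P)$ with the position reached by $\delta$. The balances of $\bar r$ are the same, and those of $r$ are at least as large. By Lemma B.1 and induction, $r$ is $(k+1)$-optimal at $u+P$. By (3) and affordability,

$$R_{k+1}(u,r)\le\max_{c\in r}\big[w_{k+1}(u,c)+b_k(c)-y\big]=W_k(u,r)-y.$$

Thus $G_k(u,r)\ge y$.

*(c)* Suppose $G_k(u,r)=y+\varepsilon$ with $\varepsilon>0$. Take $P$ attaining (3) for $k+1$. Obtain $u'$ from $u+P$ by adding $\varepsilon$ for Player $k+1$ throughout row $r$. Then $\bar r$ is not $(k+1)$-optimal at $u'$, and $W_{k+1}(u',r)=W_k(u,r)-y$.

Each balance in $\pi_{k+1}(u')$ is at least the corresponding $u_j(c)$. For $c\in r$, the total excess is

$$W_{k+1}(u',r)-u'_n(c)-\sum_{j=k+1}^{N}u_j(c)\ \le\ W_k(u,r)-y-w_{k+1}(u,c)\ =\ b_k(c)-y.$$

So $\pi_{k+1}(u')$ arises from a $y$-affordable deposit by $r$, followed by raising balances of $\bar r$. By hypothesis and Lemma B.1, $\bar r$ prevails there. By induction, it is $(k+1)$-optimal at $u'$, a contradiction.

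*(a)* Suppose $r$ prevails. If $\beta(r)\ge\beta(\bar r)$, then (b) and (4) give $G_k(u,r)\ge\beta(\bar r)\ge G_k(u,\bar r)$.

Otherwise, $r$ prevails after every $\beta(r)$-affordable deposit by $\bar r$, so (c) gives $G_k(u,\bar r)\le\beta(r)$. In particular, $r$ prevails after the zero deposit, which is also $\beta(r)$-affordable for $r$. So (b) gives $G_k(u,r)\ge\beta(r)$. ∎

## C Deferred Proofs from Section 5

### C.1 Quantified Circuits

**Proof of Lemma 5.1.** A *positive formula* is built from atoms $g\ge0$, where $g$ is a circuit, using $\wedge$, $\vee$ and quantifiers over $[-1,1]$. Minus signs can be pushed to the inputs of a circuit, so weak inequalities and equations between circuits are available.

Given a positive sentence, move its quantifiers to the front. Replace each atom by its circuit, $\wedge$ and $\forall$ by $\min$, and $\vee$ and $\exists$ by $\max$. By continuity and compactness, the resulting quantified circuit has value at least $0$ exactly when the sentence is true.

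*Iteration.* Let a positive formula $I_0(x,y)$ define the graph of a map $f:[-1,1]\to[-1,1]$. Define $I_{j+1}(x,y)$ as

$$\exists z\,\forall s\,\exists p\,\exists q\ \Big[\big((s\le0\wedge p=x\wedge q=z)\vee(s\ge0\wedge p=z\wedge q=y)\big)\wedge I_j(p,q)\Big].$$

Then $I_j$ has size polynomial in $j$ and defines the $2^j$-fold iterate of $f$.

*(b)* Let $I_0$ be $y+y=x$. The sentence $\exists y\,(I_m(1,y)\wedge -y\ge0)$ is false, so its value is negative. Choosing $y=2^{-2^m}$ shows that the value is at least $-2^{-2^m}$.

*(a)* Put the matrix of the given formula $\psi$ in negation normal form. We translate $\psi$ into a positive sentence, representing truth values by $\pm1$. For a Boolean variable $b$, replace

- $\exists b\,\varphi$ by $\exists b\,((b=-1\vee b=1)\wedge\varphi)$;
- $\forall b\,\varphi$ by $\forall s\,\exists b\,\big(((s\le0\wedge b=-1)\vee(s\ge0\wedge b=1))\wedge\varphi\big)$;
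- the literals $b$ and $\neg b$ by $b=1$ and $b=-1$.

For function variables, we use the map $Z(x)=\max(\min(3x+2,-3x),\,3x-2)$ on $[-1,1]$. It maps each of $[-1,-\frac13]$ and $[\frac13,1]$ onto $[-1,1]$. Identify a Boolean function of arity $q$ with a table indexed by $0\le i<2^q$. Taking preimages shows that every table has a *code* $x$, for which $Z^i(x)\ge\frac13$ at true entries and $Z^i(x)\le-\frac13$ at false entries.

If $b_0,\dots,b_{q-1}$ are the bits of $i$, then $y=Z^i(x)$ has a positive definition of polynomial size. It says that there are $y_0=x,y_1,\dots,y_q=y$ such that, for each $j<q$,

$$(b_j=-1\wedge y_{j+1}=y_j)\ \vee\ (b_j=1\wedge I_j(y_j,y_{j+1})),$$

where $I_j$ iterates $Z$.

Replace each quantifier over a function $f$ by the same quantifier over a real $x$. If it is existential, translate $f(i)$ as $3Z^i(x)\ge1$ and $\neg f(i)$ as $3Z^i(x)\le-1$. If it is universal, translate them as $Z^i(x)\ge0$ and $Z^i(x)\le0$.

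On codes, the literals and their translations agree. For arbitrary $x$, let $f_x(i)$ be true exactly when $Z^i(x)>0$. In the existential case, each translation that holds at $x$ comes from a literal true of $f_x$. In the universal case, each literal true of $f_x$ has a translation that holds at $x$. The matrix is monotone in its literals, so neither quantifier gains from numbers that are not codes. The translation therefore preserves truth.

Let $v_1$ and $v_2$ be the values obtained from $\psi$ and $\neg\psi$, using disjoint variables. One is nonnegative and the other is negative. So $v_1-v_2$ is positive if $\psi$ is true and negative otherwise. It is the value of the quantified circuit obtained by subtracting the two circuits and exchanging $\max$ and $\min$ in the second prefix. ∎

### C.2 The Simulation

We prove Theorem 5.2 by constructing a position in round $2$.

**The schedule.** Each round $k=2,\dots,N-1$ has an *owner*, the team that will lose the round and so set its price $d_k$. Write $S_k=d_2+\dots+d_k$. Each round $3\le k<N$ has at least one *rule* $(\gamma,E)$. Here $\gamma$ is an integer, and $E$ is a set of at most two earlier rounds with the same owner. The rule stands for the constraint

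$$S_k\le\gamma+\sum_{j\in E}d_j.\tag{5}$$

We also specify *ideal* sums $S_k^*$, and hence ideal prices $d_k^*$, as functions of the circuit's variables. Round $2$ is owned by $Y$, has no rules, and has $S_2^*=0$. Later rounds come in three kinds of blocks, each starting and ending with ideal sum $0$.

- A *reset* is a round with the rule $(0,\emptyset)$ and ideal sum $0$.
- A *choice* of $x_i$ by $r$ consists of two rounds $k,k+1$ owned by $r$. Round $k$ has the rule $(1,\emptyset)$, and round $k+1$ has the rules $(0,\emptyset)$ and $(1,\{k\})$. The ideal prices are $x_i$ and $-x_i$.
- An *announcement* by $r$ is a round $k$ owned by $r$, followed by a reset round owned by $\bar r$. The announced number $S_k^*$ is the minimum of $\gamma+\sum_{j\in E}d_j^*$ over the rules of round $k$. The two ideal prices are this number and its negative.

The ideal prices satisfy all rules. Say that a team *holds* a quantity if it owns a round with that ideal price. A team can announce a constant, a quantity it holds, or the sum or minimum of quantities it holds in two rounds. A minimum uses two rules.

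The schedule begins with choices of $x_1,\dots,x_m$ in order. Team $X$ chooses the maximized variables and $Y$ the minimized ones. It continues with one announcement for each node $g$ of the circuit, in topological order, after which $X$ holds $g$ and $Y$ holds $-g$.

- If $g$ is a constant, a sum, a minimum, or $\pm x_i$ for a variable of $X$, then $X$ announces $g$.
- If $g$ is a maximum, or $\pm x_i$ for a variable of $Y$, then $Y$ announces $-g$. For a maximum, it uses $-\max(h,h')=\min(-h,-h')$.

We may assume that the two inputs of a sum are distinct nodes, by copying one with a $\min$ gate.

Insert a reset between blocks wherever needed, so that each block starts after a round of the other team. Owners then alternate, except within choices. Finally, add round $N$, which has no owner. Let $o$ be the round in which $X$ holds the output $F(x)$.

**The accounts.** Each rule $(\gamma,E)$ of round $k$ gives the owner an account $c$ with $\gamma(c)=\gamma$, $E(c)=E$ and *deadline* $t(c)=k$. Each team also has a *final account* with deadline $N$ and $\gamma=0$. This account has $E=\{o\}$ for $X$ and $E=\emptyset$ for $Y$. Repeat rules until the teams have equally many accounts. Let $C(c)=\{2,\dots,t(c)\}\setminus E(c)$.

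Choose an integer $L$ such that all $|\gamma|$, $|S_k^*|$ and $|d_k^*|$ are at most $L-2$, for all $x$. Each gate at most doubles the bound, so $L$ has polynomially many bits. Let $H_k=(4NL)^k$.

The initial balance $e_k(c)$ of an account $c$ of team $r$ is as follows.

- If $r$ owns round $k$, $k\in C(c)$ and $k<t(c)$, then $e_k(c)=-L$, except that it is $0$ for $k=2$.
- If $k=t(c)$, then $e_k(c)=\gamma(c)-\sum_{j\in C(c),\,j<k}e_j(c)$.
- Otherwise, $e_k(c)=H_k$. This includes all rounds owned by $\bar r$.

All initial balances in round $k$ are at least $-NH_{k-1}$. Balances only increase, so the same is true of the price $d_k$. Hence, in any play,

$$L-\sum_{j\in J}d_j\le L+N^2H_{k-2}<H_k\qquad\text{for all }J\subseteq\{2,\dots,k-1\}.\tag{6}$$

A *head start of at most $\varepsilon$* for a team consists of nonnegative additions to its initial balances, totalling at most $\varepsilon$ in each account. The first lemma shows that the rules bind however the teams play.

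**Lemma C.1.** *Allow head starts of at most $\varepsilon\le1$. In every play, the owner of each round $k<N$ has the strictly lower bid. The balance of each account $c$ in round $t=t(c)$ is at most*

$$\gamma(c)+\varepsilon+\sum_{j\in E(c)}d_j-S_{t-1}.\tag{7}$$

*In particular, every rule (5) holds with $\gamma+\varepsilon$ in place of $\gamma$.*

*Proof.* In round $2$, team $Y$ bids at most $\varepsilon$ and $X$ bids at least $H_2$. Suppose the owners lose all rounds before $t$, and let $c$ have deadline $t$. Write $e_j(c)+h_j$ for its balance when round $j$ is played, so $h_j\ge0$. Let $J\subseteq C(c)$ be the set of rounds before $t$ won by its team. All additions come from the head start or from money left over in those rounds, so

$$\sum_{j\le t}h_j\le\varepsilon+\sum_{j\in J}\big(e_j(c)+h_j-d_j\big).$$

Cancel $h_j$ for $j\in J$. For the other $j\in C(c)$ with $j<t$, the price is the team's own bid, so $h_j\ge d_j-e_j(c)$. For $j\in E(c)$, use $h_j\ge0$. This gives

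$$h_t\le\varepsilon+\sum_{j\in C(c),\,j<t}\big(e_j(c)-d_j\big).$$

Adding $e_t(c)$ yields (7), which is less than $H_t$ by (6).

If $t<N$, the owner of round $t$ has an account with deadline $t$, while its opponent bids at least $H_t$. So the owner loses strictly, and $d_t$ is at most (7) for each such account. ∎

The second lemma shows that each team can secure its value from the circuit.

**Lemma C.2.** *Suppose $r$ has no head start and $\bar r$ has a head start of at most $\varepsilon$, where $0\le\varepsilon\le5^{-N}$. Then $r$ can guarantee $\beta(r)-\beta(\bar r)\ge v_r-5^N\varepsilon$ in round $N$.*

*Proof.* Let $\eta_j=5^j\varepsilon$. Then $\eta_j\le1$ and $\eta_j\ge\varepsilon+4\eta_{j-1}$.

*The strategy.* When $\bar r$ owns the choice of $x_i$ in rounds $j,j+1$, team $r$ takes $x_i$ to be the point of $[-1,1]$ nearest to $d_j$. It picks its own variables optimally for the quantified circuit, given the earlier ones. Thus $F(x)\ge v$ if $r=X$, and $F(x)\le v$ if $r=Y$.

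After winning a round, $r$ considers the run of at most two rounds of its own that immediately follow. It plans their prices so that $S_j=S_j^*-\eta_j$. For each such $j$, every account $c$ with $j\in C(c)$ deposits $d_j-e_j(c)$ into round $j$. Each account deposits its remaining money into the next round owned by $\bar r$, or into round $N$ if there is none. Accounts past their deadline deposit nothing.

We show by induction that this strategy is feasible, that the planned prices occur, and that

$$S_j^*-\eta_j\le S_j\le S_j^*\quad\text{and}\quad d_j\ge d_j^*-2\eta_j\qquad\text{if $r$ owns round }j,\tag{8}$$

$$S_j\le S_j^*+\eta_j\quad\text{and}\quad d_j\le d_j^*+2\eta_j\qquad\text{if $\bar r$ owns round }j.\tag{9}$$

These hold for $j=2$, since $d_2=0$ if $r=Y$ and $0\le d_2\le\varepsilon$ if $r=X$.

*Rounds of $\bar r$ outside choices.* Apply Lemma C.1 to the rule that attains $S_j^*$, and (9) to the rounds in its set $E$. This gives $S_j\le S_j^*+\varepsilon+4\eta_{j-1}\le S_j^*+\eta_j$. Round $j-1$ belongs to $r$, so (8) gives $d_j\le d_j^*+\eta_j+\eta_{j-1}$. This proves (9).

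*Choices of $\bar r$.* Let the rounds be $j,j+1$, and put $\theta=\varepsilon+\eta_{j-1}\le\eta_j$. By (8), we have $-\eta_{j-1}\le S_{j-1}\le0$. The three rules and Lemma C.1 give

$$d_j\le1+\theta,\qquad d_j+d_{j+1}\le\theta,\qquad d_{j+1}\le1+\theta.$$

By the definition of $x_i$, it follows that $d_j\le x_i+\theta$ and $d_{j+1}\le-x_i+\theta$. Also $S_j\le d_j$ and $S_{j+1}\le\varepsilon$. So (9) holds for both rounds.

*Rounds $j\ge3$ of $r$.* The planned price satisfies (8), because $S_{j-1}\le S_{j-1}^*+\eta_{j-1}$. In particular, $d_j\ge-L$. Also $d_j<H_j$ by the estimate (6).

Fix an account $c$ of $r$ with $j\in C(c)$. At least one round before $j$ belongs to $\bar r$. So, as long as the deadline term is excluded, the initial balances of $c$ summed over $C(c)$ up to round $j$ total at least $H_2-NL\ge3L$. Hence $e_j(c)\le-L$ whether or not $j=t(c)$, and the deposit $d_j-e_j(c)$ is nonnegative.

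After funding round $j$, the money left in the account is

$$\sum_{i\in C(c),\,i\le j}e_i(c)\ -\ \Big(S_j-\sum_{i\in E(c),\,i\le j}d_i\Big).\tag{10}$$

If $j<t(c)$, the first sum is at least $3L$, and the term in parentheses is at most $3L$ by (8). If $j=t(c)$, the first sum is $\gamma(c)$, and the term in parentheses is at most

$$S_j^*-\eta_j-\sum_{i\in E(c)}d_i^*+4\eta_{j-1}\le\gamma(c),$$

because the ideal prices satisfy the rules. So (10) is nonnegative, and the deposits are affordable.

In round $j$, each account with $j\in C(c)$ has balance exactly $d_j$, and at least one such account exists. The other accounts of $r$ have balance $H_j>d_j$. So $r$ bids the planned price, which completes the induction.

*The last round.* The same accounting as in (10) shows that the final account $c$ of $r$ has balance $\sum_{j\in E(c)}d_j-S_{N-1}$ in round $N$. This is less than $H_N$ by (6), so it is the bid of $r$. The bid of $\bar r$ is bounded by (7) for its own final account. The terms $S_{N-1}$ cancel in the difference. So $\beta(r)-\beta(\bar r)$ is at least $d_o-\varepsilon$ if $r=X$, and at least $-d_o-\varepsilon$ if $r=Y$.

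Since $d_o^*=F(x)$, inequalities (8) and (9) show in both cases that the difference is at least $v_r-2\eta_o-\varepsilon\ge v_r-5^N\varepsilon$. ∎

**Proof of Theorem 5.2.** Let $n=N+1$, and let the cells of each row be the accounts of that team. Set

$$u_j(c)=e_j(c)\quad(2\le j\le N),\qquad u_n(c)=-\sum_{j=2}^Ne_j(c).$$

The numbers of players and cells are linear in the size of the circuit, and all entries have polynomially many bits. Since $w_2=0$, every cell of row $r$ has cost $K_r=R_2(u,r)\ge0$.

Costs do not depend on $u_1$, so take $u_1=0$. Then $G_1(u,r)=-K_r$, and all current balances in $\pi_1(u)$ are $0$. A $(-\varepsilon)$-affordable deposit is therefore exactly a head start of at most $\varepsilon$.

For the upper bound, let $\tau=\max(0,-v_r)$. Team $r$ deposits $\tau$ into round $N$ in every account, and then follows Lemma C.2 with $\varepsilon=0$. This deposit only raises its last bid by $\tau$, so $r$ prevails. Theorem 4.2(b) gives $K_r\le\tau$.

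For the lower bound, suppose $v_r<0$, and let $\varepsilon=5^{-N}\min(1,|v|)$. By Lemma C.2, team $\bar r$ prevails against every head start of at most $\varepsilon$ for $r$. Theorem 4.2(c) gives $K_r\ge\varepsilon$. ∎

### C.3 Approximation

**Proof of Theorem 5.5.** *Hardness.* Take a prenex quantified Boolean formula with matrix in negation normal form. Replace $\exists$ and $\vee$ by $\max$, and $\forall$ and $\wedge$ by $\min$. Write each literal as $\ell=\pm x_i$. Replace it by $2\ell-1$ if $x_i$ is existential, and by $2\ell+1$ if $x_i$ is universal.

Let the winner of the Boolean game play values $\pm1$, reading each opposing choice as true exactly when it is nonnegative. If the formula is true, every true literal then evaluates to at least $1$, so $v\ge1$. If it is false, every false literal evaluates to at most $-1$, so $v\le-1$.

Apply Theorem 5.2 and multiply the followers' utilities by $5^N$. If the formula is true, then $K_X=0$. If it is false, then $K_X\ge1$ and $K_Y=0$. With the leader payoffs used in (2), the value is $1$ or $0$, respectively. Hardness follows from (F3).

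*Membership.* By scaling all payoffs, it suffices to compute each $G_1(u,r)$ to within $N^2+1$ for an integer table $u$. Consider the *integer auction*, in which deposits must be integers. The largest absolute balance at most triples in each round. So deciding whether a team prevails in the integer auction takes alternating polynomial time, and hence polynomial space. We need two facts.

*(i) At every integer position, some team prevails in the integer auction.* This follows by backward induction. With unequal bids, either the winner has a deposit after which it prevails, or its opponent prevails after all of them. With equal bids, a team that prevails after the zero deposit prevails.

*(ii) Suppose $r$ prevails in the integer auction at a position $\pi$ in round $k$. Then it prevails in the real auction at every $\pi'$ in which its balances are at least those of $\pi$ plus $N$, and the opposing balances are at most those of $\pi$ plus $k$.*

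We again use backward induction, and round $N$ is clear. If $r$ wins the round at $\pi$, it wins at $\pi'$ and can copy its deposit. If it wins only at $\pi'$, use the zero deposit in both auctions. If $\bar r$ wins at both, round its deposit at $\pi'$ down. The rounded deposit is affordable at $\pi$ because $k\le N$, and the excess of each opposing balance grows by less than $1$. This proves (ii).

Let $y^*$ be the largest integer $y$ such that $r$ prevails in the integer auction after some $y$-affordable integer deposit by $r$ at $\pi_1(u)$. It exists and has polynomially many bits, since $y^*\le\beta(r)$ and a deposit that outbids $\bar r$ in every round suffices. Binary search finds it in polynomial space.

Take a successful deposit for $y^*$ and add $N$ to each of its $N-1$ entries per account. By (ii) and Theorem 4.2(b), we get $G_1(u,r)\ge y^*-N^2$.

Conversely, let $\delta$ be any real $(y^*+1+N^2)$-affordable deposit by $r$. Round it up and add $N$ to each entry. The result is $(y^*+1)$-affordable, so by (i), $\bar r$ prevails after it in the integer auction. By (ii), $\bar r$ prevails in the real auction once its own balances are also raised by $N$. Subtracting $N$ from all balances of both teams changes neither the comparison of bids nor the winner's available deposits. By Lemma B.1, $\bar r$ therefore prevails after $\delta$. Theorem 4.2(c) gives $G_1(u,r)\le y^*+1+N^2$. ∎
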